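# Mixing of the state process in nearly log-linear count models: a lower bound and two examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leucht and Neumann proved that the counts in their non-stationary GARCH-type model are absolutely regular, whatever the trend. We study how far this extends to the state process. We assume non-random covariates, a bounded non-increasing innovation density, and a contractive link which is strictly increasing in the state and uniformly increasing in the log-count. If the mean log-state tends to infinity, absolute regularity requires exponential growth. At growth rate $r$ the mixing coefficients equal one at all lags below $\ln(1/a)/r$, where $a$ is the contraction constant in the state. Small perturbations of the log-linear link show that exponential growth can suffice, and that the constant $\ln(1/a)$ is sharp when $1/a$ is an integer. Strong mixing needs no growth. Using monotone expanders we find perturbations whose state process is exponentially strongly mixing but not absolutely regular, provided that the intercept is eventually large and the initial log-state is stationary or has a bounded, compactly supported density.

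## 1. Motivation and description of the model

Mixing theorems for classical GARCH models cover the observations together with the hidden state; see Carrasco and Chen (2002) and Francq and Zakoïan (2006). For models of counts they usually leave the state out. It is driven by discrete noise and may store its whole past, as the autoregression of Andrews (1984) does. Neumann (2011, Remark 3) gave such an example with a strictly monotone link. Accordingly, Doukhan and Neumann (2019) and Doukhan, Leucht and Neumann (2022) prove absolute regularity of the counts, but only ergodicity of a stationary state process. Leucht and Neumann (2023) allow for arbitrary trends, and they too confine their theorem to the counts.

The counterexample leaves open whether the state process must fail to mix when the link discards no information. The model of Leucht and Neumann gives a reason for doubt. Its conditional distributions are nearly scale invariant, so a count at level $\sigma$ has entropy of about $\ln\sigma$. A trend therefore supplies more and more fresh randomness. We show how much of it absolute regularity requires, and that strong mixing can do with a bounded amount. We know of no earlier mixing result for the state of a first-order count model with non-random covariates and a contractive link that is strictly increasing in both arguments.

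With $\lambda_t=\ln\sigma_t$, the model reads
$$
X_t=\lfloor\sigma_tY_t\rfloor,\qquad \lambda_{t+1}=F(\lambda_t,X_t)+C_t,\qquad t\in\mathbb N_0. \tag{1.1}
$$
Here the $Y_t$ are independent copies of a non-negative variable $Y$, and they are independent of $\sigma_0$. We put $u(x)=\ln(x+1)$ and use the following conditions.

**(A1)** $Y$ has a bounded, non-increasing density $p$ on $[0,\infty)$, $E\ln^+Y+E|\lambda_0|<\infty$, and the $C_t$ are non-random.

**(A2)** For some $a,b>0$ with $a+b<1$,
$$|F(\lambda,x)-F(\lambda',x')|\le a|\lambda-\lambda'|+b|u(x)-u(x')|.$$

**(A3)** Each $F(\cdot,x)$ is strictly increasing and, for some $b_0>0$,
$$F(\lambda,x')-F(\lambda,x)\ge b_0\,(u(x')-u(x))\qquad\text{whenever } x<x'.$$

Conditions (A1) and (A2) correspond to case (i) of Theorem 2.1 in Leucht and Neumann (2023), with a deterministic trend. They include exponential $Y$, which gives geometric counts, and half-normal $Y$. Condition (A3) excludes trivial cases, such as links for which $\sigma_{t+1}$ is a function of $X_t$ alone. The *log-linear link* $a\lambda+bu(x)$ satisfies (A2) and (A3).

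We write $P_\lambda(x)=P(\lfloor e^\lambda Y\rfloor=x)$, $\xi_t=\ln Y_t$ and $\ell_t=E\lambda_t$. Under (A1) we have $E|\xi_t|<\infty$, and always
$$
(\lambda_t+\xi_t)^+\le u(X_t)\le\ln2+(\lambda_t+\xi_t)^+. \tag{1.2}
$$
The letter $K$ denotes finite positive constants which may change from line to line.

Section 2 states the three theorems, which are proved in Sections 3 to 5. Section 6 contains two auxiliary lemmas.

## 2. Mixing properties of the state process

For $\sigma$-algebras $\mathcal A$ and $\mathcal B$, let
$$
\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|,\qquad
\beta(\mathcal A,\mathcal B)=E\sup_{B\in\mathcal B}|P(B\mid\mathcal A)-P(B)|.
$$
For a process $W$, let $\beta^W(k,n)$ be the coefficient between $(W_t)_{t\le k}$ and $(W_t)_{t\ge k+n}$, and let $\beta^W(n)=\sup_k\beta^W(k,n)$. We define $\alpha^W$ in the same way. The process is absolutely regular if $\beta^W(n)\to0$, and strongly mixing if $\alpha^W(n)\to0$.

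The sequence $(\lambda_t)$ is a Markov chain with respect to $\mathcal G_t=\sigma(\lambda_0,Y_0,\dots,Y_{t-1})$. Hence $\beta^\sigma(k,n)$ is the total variation distance $d_{TV}$ between the law of $(\lambda_k,\lambda_{k+n})$ and the product of its marginals. For the same reason,
$$
\beta^{(\sigma,X)}(n)\le\beta^\sigma(n-1),\qquad \alpha^{(\sigma,X)}(n)\le\alpha^\sigma(n-1),\qquad n\ge2. \tag{2.1}
$$

Our first result holds for all links and initial laws that satisfy the conditions above.

**Theorem 2.1.** *Assume (A1) to (A3) and $\ell_t\to\infty$. Then, for every $\varepsilon\in(0,1)$,*
$$
\inf\big\{\beta^\sigma(k,n):\ n\ge1,\ \ \ell_k+\dots+\ell_{k+n-1}\le(1-\varepsilon)\,k\ln(1/a)\big\}\ \xrightarrow[k\to\infty]{}\ 1,
$$
*where $\inf\emptyset=1$. In particular, $\beta^\sigma(n)<1$ is possible only if*
$$
\liminf_{k\to\infty}\frac{\ell_k+\dots+\ell_{k+n-1}}{k}\ \ge\ \ln(1/a). \tag{2.2}
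$$

Thus $\ell_t=o(t)$ forces $\beta^\sigma(n)=1$ for all $n$. If $\ell_t\sim\theta\ln t$, as in the statistical application of Leucht and Neumann, the coefficient at time $k$ stays near one for about $k\ln(1/a)/(\theta\ln k)$ steps at least.

To state the examples, let $a,b>0$ and $a+b<1$. Fix $0<\varepsilon<\min\{a,b\}$ such that
$$\rho:=a+b+2\varepsilon<1.$$
We call $F(\lambda,x)=a\lambda+bu(x)+\Delta(\lambda,x)$ an *$\varepsilon$-perturbation* of the log-linear link if
$$
|\Delta(\lambda,x)|\le\frac{\varepsilon}{4(x+1)}\qquad\text{and}\qquad|\partial_\lambda\Delta(\lambda,x)|\le\varepsilon .
$$
Since $u(x+1)-u(x)\ge1/(2(x+1))$, such a link satisfies (A2) with constants $a+\varepsilon$ and $b+\varepsilon$, and (A3) with $b_0=b-\varepsilon$.

**Theorem 2.2.** *Assume (A1) and $EY^s<\infty$ for some $s>0$. Let $\sigma_0$ be non-random, $C_t=ct$ with $c>0$, and $r=c/(1-a-b)$. Suppose that $a$ is rational with reduced denominator $q$, and let $L\ge2$ be an integer with $Lr>\ln q$. Then there is an $\varepsilon$-perturbation $F(\lambda,x)=a\lambda+\psi(x)$ for which $\ell_t=rt+O(1)$ and*

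*(i) $\beta^{(\sigma,X)}(n)$ tends to zero exponentially fast;*

*(ii) $\beta^\sigma(L)<1$, provided that $p$ is everywhere positive.*

This link satisfies (A2) with the unperturbed constant $a$. Suppose that $a=1/q$, that $p>0$, and that $\ln(q)/r$ is a non-integer greater than one. With $L=\lceil\ln(q)/r\rceil$, the two theorems give
$$
\beta^\sigma(1)=\dots=\beta^\sigma(L-1)=1>\beta^\sigma(L).
$$
Since $Lr$ may be arbitrarily close to $\ln q$, the constant in (2.2) cannot be increased for these values of $a$.

The next theorem shows that there is no analogue of Theorem 2.1 for strong mixing.

**Theorem 2.3.** *Assume (A1). There are an $\varepsilon$-perturbation $F$, real analytic in $\lambda$, and a constant $c_0$ such that*
$$
\alpha^{(\sigma,X)}(n)=O(\rho^n)\qquad\text{and}\qquad\beta^\sigma(n)=1\quad\text{for all }n
$$
*in each of the following cases.*

*(I) $\liminf_{t\to\infty}C_t>c_0$, and $\lambda_0$ has a bounded density with bounded support.*

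*(II) $C_t=c>c_0$ for all $t$, and the process is stationary. Such a version exists.*

Case (I) includes $C_{t-1}=c\ln t$ for every $c>0$. The rate $\rho^n$ is the one that the theorem of Leucht and Neumann gives for the counts when it is applied with the constants $a+\varepsilon$ and $b+\varepsilon$.

*Remark 1.* Both examples need the perturbation. Consider the log-linear link in case (I). Then $a^{-n}\lambda_n=\lambda_0+Z$, where $Z$ takes countably many values. Dirichlet's approximation theorem gives $\tau_i\to\infty$ with $e^{\mathrm i\tau_iZ}\to1$ almost surely. Moreover, $\tau_i\lambda_0$ is asymptotically uniform modulo $2\pi$. The events $\{\cos(\tau_i\lambda_0)>0\}$ and $\{\cos(\tau_ia^{-n}\lambda_n)>0\}$ then show that $\alpha^\sigma(n)=1/4$ for all $n$.

Now consider the log-linear link in the setting of Theorem 2.2(ii). Let $v_s$ be the exponent of the prime 2 in $X_s+1$. Logarithms of primes are linearly independent over $\mathbb Q$, so $\lambda_t$ determines the integer $q^{t-1}\sum_{s<t}a^{t-1-s}v_s$. It therefore determines the non-degenerate variable $v_0 \bmod q$ for every $t\ge1$, which rules out strong mixing.

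*Remark 2.* Our links are obtained by existence arguments and are not proposed for data analysis. They mark the limits of what can be proved under (A1) to (A3). We do not know whether the constant in (2.2) is sharp when $1/a$ is not an integer.

*Remark 3.* Several ideas are borrowed. The comparison of entropy with contraction in Section 3 is familiar from Bernoulli convolutions (Garsia, 1963). The first two phases of the coupling in Section 4 follow Neumann (2011) and Leucht and Neumann (2023). Section 5 rests on the restricted spectral gap of Bourgain and Yehudayoff (2013), in the form given by Boutonnet, Ioana and Salehi Golsefidy (2017). The insight that such a gap regularizes a random walk with discrete steps is due to Bourgain (2012); see also Kogler (2022) on the quasi-compactness of these walks. That work concerns i.i.d. steps acting on a compact space. Here the maps have to be ordered by the count, their probabilities depend on the state, and the state may drift to infinity.

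## 3. Proof of Theorem 2.1

Given $\lambda_k$, the variable $\lambda_{k+n}$ is essentially confined to about $\exp(\ell_k+\dots+\ell_{k+n-1})$ points. We show that its unconditional law needs about $a^{-k}$ points at least. For an event $G$, put
$$m_t(G)=\sup_zP(\{\lambda_t=z\}\cap G).$$

**Lemma 3.1.** *Assume (A1) to (A3), and let $G\in\mathcal G_t$. Then $m_{t+1}(G)\le m_t(G)$. Moreover, for $R>0$ and $L\ge2$,*
$$
m_{t+L}\big(G\cap\{|\lambda_t-\ell_t|\le R,\ X_{t+L-1}\ge a^{-L}\}\big)\le K_R\,a^L\,m_t(G),
$$
*where $K_R=e^{1/(1-a)}(2R+1)/b_0$.*

*Proof.* Fix $z$, and let $y_x$ be the solution of $F(y,x)+C_t=z$, when there is one. By (A3) it is unique and decreasing in $x$. The intervals $[xe^{-y_x},(x+1)e^{-y_x})$ are therefore disjoint, and so $\sum_xP_{y_x}(x)\le1$. The first claim follows from
$$
P(\{\lambda_{t+1}=z\}\cap G)=\sum_xP(\{\lambda_t=y_x\}\cap G)\,P_{y_x}(x).
$$

For the second claim, start from $\lambda_t=y$. Let $\pi(y,w)$ be the probability that $(X_t,\dots,X_{t+L-2})=w$, and let $g_w(y)$ be the resulting value of $\lambda_{t+L-1}$. If $y\le y'\le y+1$, the states reached from $y$ and $y'$ after $i$ letters of $w$ are ordered and at most $a^i$ apart. Lemma 6.1(i) gives
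$$
\pi(y,w)\le e^{1/(1-a)}\pi(y',w). \tag{3.1}
$$

Consider the pairs $(w,x)$ with $x\ge a^{-L}$ for which the equation $F(g_w(y),x)+C_{t+L-1}=z$ has a solution $y_{w,x}\in[\ell_t-R,\ell_t+R]$. This solution is unique. Since $P_\lambda(x)\le1/(x+1)$, the probability to be estimated is at most
$$
m_t(G)\sum_{(w,x)}\frac{\pi(y_{w,x},w)}{x+1}. \tag{3.2}
$$
For two such pairs with the same $w$ and with $x<x'$, we have $y_{w,x'}<y_{w,x}$ and
$$
\begin{aligned}
a^L(y_{w,x}-y_{w,x'})&\ge F(g_w(y_{w,x}),x')-F(g_w(y_{w,x'}),x')\\
&=F(g_w(y_{w,x}),x')-F(g_w(y_{w,x}),x)\ \ge\ \frac{b_0}{x'+1}.
\end{aligned}
$$
For fixed $w$, the intervals $[y_{w,x},\,y_{w,x}+b_0a^{-L}/(x+1))$ are thus disjoint. Their lengths are at most one, because $b_0\le b<1$. Averaging (3.1) over each of them bounds the sum in (3.2) by
$$
\frac{e^{1/(1-a)}a^L}{b_0}\int_{\ell_t-R}^{\ell_t+R+1}\sum_w\pi(y,w)\,dy=K_Ra^L.\qquad\square
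$$

**Lemma 3.2.** *Let the assumptions of Theorem 2.1 hold, and let $\eta\in(0,1)$. For all large $T$ there is an event $G_T$ with $P(G_T)\ge1-\eta$ and $m_T(G_T)\le a^{(1-\eta)T}$.*

*Proof.* By Lemma 6.1(iv) we can choose $R$ with $P(|\lambda_t-\ell_t|>R)\le\eta^2/8$ for all $t$. Then choose $L\ge2$ with $2K_R\le a^{-\eta L/4}$, and put $M=\lfloor T/L\rfloor$.

Call $t\in\{0,L,\dots,(M-1)L\}$ good if $|\lambda_t-\ell_t|\le R$ and $X_{t+L-1}\ge a^{-L}$, and bad otherwise. Since $\ell_t\to\infty$, we have $X_t\to\infty$ in probability. For large $T$ the expected number of bad times is therefore at most $\eta^2M/4$. Let $G_T$ be the event that at most $\eta M/4$ times are bad. Markov's inequality gives $P(G_T)\ge1-\eta$.

There are at most $2^M$ possibilities for the set of good times. For each of them we use the second bound of Lemma 3.1 on the stretches that begin at a good time, and the first bound elsewhere. For large $T$ this yields
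$$
m_T(G_T)\le(2K_R)^Ma^{(1-\eta/4)LM}\le a^{(1-\eta/2)LM}\le a^{(1-\eta)T}.\qquad\square
$$

*Proof of Theorem 2.1.* Fix $\eta\in(0,\varepsilon/3)$. All estimates below are uniform in the lags $n$ which occur in the infimum. These satisfy $n=o(k)$, since $\ell_t\to\infty$. Put $H=(1-2\eta)k\ln(1/a)$. For large $t$, (1.2) gives $u(X_t)\le\ell_t+|\lambda_t-\ell_t|+|\xi_t|+\ln2$. Hence
$$
P\Big(\sum_{t=k}^{k+n-1}u(X_t)>H\Big)\le\frac{Kn}{\eta k}\longrightarrow0 .
$$
Let $\zeta=\sum_{i\ge1}i^{-1-\eta}$. The number of vectors $(x_1,\dots,x_n)$ with $\sum_iu(x_i)\le H$ is at most
$$
\sum_{x_1,\dots,x_n}e^{(1+\eta)(H-\sum_iu(x_i))}=e^{(1+\eta)H}\zeta^n .
$$
Let $\mathcal R$ be the set of pairs $(y,z)$ such that one of these count vectors leads from $\lambda_k=y$ to $\lambda_{k+n}=z$. Then $P((\lambda_k,\lambda_{k+n})\in\mathcal R)\to1$. By Lemma 3.2, the product of the marginals gives $\mathcal R$ a mass of at most
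$$
\eta+e^{(1+\eta)H}\zeta^na^{(1-\eta)k}=\eta+\zeta^na^{2\eta^2k}\longrightarrow\eta .
$$
Since $\eta$ can be arbitrarily small, the first assertion follows. If (2.2) fails, then for some $\varepsilon$ the lag $n$ occurs in the infimum for infinitely many $k$, and so $\beta^\sigma(n)=1$. $\square$

## 4. Proof of Theorem 2.2

We place the values of $\psi$ on lattices which become finer as the count grows. The distant past then lies on a comparatively coarse lattice, and $L$ new counts can mask it.

Let $B_j=\{x:2^j\le x+1<2^{j+1}\}$, and let $j(x)$ be the index with $x\in B_{j(x)}$. For $\nu\in\mathbb N_0$, split each $B_j$ with $j\ge\nu$ into $2^\nu$ intervals of equal size, and the other $B_j$ into singletons. We call these sets *$\nu$-cells*. Let $\bar P_\lambda$ be the law obtained by averaging $P_\lambda$ over each $\nu$-cell.

Put $\mu=r/\ln2$. Take $A$ slightly below $L\ln2/\ln q$, and then a small $\delta>0$, so that
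$$
q^A\ge2^{3/2},\qquad\kappa:=A\mu-1>0,\qquad\vartheta:=q^A2^{-L(1-2\delta)}<1 .
$$
Let $\omega_j=q^{-\lceil Aj\rceil}$, and take $\psi$ and $j_0$ from Lemma 6.2 with $m=1$. Then $F(\lambda,x)=a\lambda+\psi(x)$ is an $\varepsilon$-perturbation. Iterating (1.1) shows that, with non-random $d_t$ and $J_0=0$,
$$
\lambda_t\in d_t+q^{-J_t}\mathbb Z,\qquad J_t=\max_{s<t}\big\{t-s+\lceil A\,(j(X_s)\vee j_0)\rceil\big\}. \tag{4.1}
$$

**Lemma 4.1.** *For all $t$ and all $v\ge0$,*
$$
P\big(|\lambda_t-rt|+|j(X_t)-\mu t|>v\big)+P\big(J_t>(1+\kappa)t+v\big)\le Ke^{-v/K}.
$$
*In particular, $\ell_t=rt+O(1)$.*

*Proof.* Since $\psi\ge-1$ and $C_t\ge0$, the $\lambda_t$ are bounded below by a constant. So (1.2) gives $|u(X_t)-\lambda_t|\le K+|\xi_t|$. Using $(a+b)r+c=r$, we obtain
$$
|\lambda_{t+1}-r(t+1)|\le(a+b)|\lambda_t-rt|+K+|\xi_t| .
$$
Therefore $|\lambda_t-rt|\le K+\sum_{s<t}(a+b)^{t-1-s}|\xi_s|$. The variable $|\xi_0|$ has an exponential moment, because $p$ is bounded and $Y$ has a moment of positive order. By Jensen's inequality, $|\lambda_t-rt|+|u(X_t)-rt|$ has an exponential moment which is bounded in $t$. This bounds the first probability.

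The second event implies $A(j(X_s)-\mu s)>\kappa(t-s)+v-K$ for some $s<t$. It remains to sum the first bound over $s$. $\square$

Let $\Pi_{t,\lambda}$ be the law of $\lambda_{t+L}$ given $\lambda_t=\lambda$.

**Lemma 4.2.** *Let $w,\nu\in\mathbb N_0$ and $j\ge j_0\vee\nu$, and suppose that $D:=\lambda-\lambda'\in q^L\omega_j\mathbb Z$. Then*
$$
\begin{aligned}
d_{TV}(\Pi_{t,\lambda},\Pi_{t,\lambda'})\le{}&P\big(j(X_s)\notin[j,j+w]\text{ for some }t\le s<t+L\ \big|\ \lambda_t=\lambda\big)\\
&+K2^{-\nu}+K2^{\nu L}q^{Aw}\big(|D|+\vartheta^j\big)^{1/2},
\end{aligned}
$$
*where $K$ does not depend on $t,\lambda,\lambda',j,w,\nu$.*

*Proof.* We may assume that $|D|\le1$. Run the recursion for $L$ steps from $\lambda$, with two changes. The counts $U_1,\dots,U_L$ are drawn from $\bar P$ instead of $P$. In the update of the state, $U_s$ is replaced by the smallest element of its $\nu$-cell $I_s$. Given $I_1,\dots,I_L$, the $U_s$ are then independent and uniform on their cells.

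The function $\psi$ varies by at most $2^{-\nu}$ on a cell. As long as the counts agree, the modified state is therefore within $2^{-\nu}/(1-a)+|D|$ of the true state, whether the latter starts from $\lambda$ or from $\lambda'$. By Lemma 6.1(i) and (ii) and stepwise maximal coupling, both true count vectors are within $K(2^{-\nu}+|D|)$ of $(U_1,\dots,U_L)$ in total variation. Put $Z=\sum_{s=1}^La^{L-s}\psi(U_s)$. It now suffices to show that, for fixed cells $I_s\subset B_{j_s}$ with $j\le j_s\le j+w$,
$$
d_{TV}(Z,Z+a^LD)^2\le K4^{\nu L}q^{Aw}(|D|+\vartheta^j). \tag{4.2}
$$

Let $\omega=q^{-L}\omega_{j+w}$ and $h_s=a^{L-s}\omega_{j_s}$. Then $h_s/\omega$ is an integer of size at most $Kq^{Aw}$. Also $a^LD\in h_s\mathbb Z$, since $a^sq^L\in\mathbb Z$. Together, $Z$ and $Z+a^LD$ take at most $K/\omega$ values, all in $\omega\mathbb Z$. Let $\chi_s$ be the characteristic function of $a^{L-s}\psi(U_s)$. The Cauchy–Schwarz inequality and Parseval's identity give
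$$
d_{TV}(Z,Z+a^LD)^2\le K\int_{-\pi/\omega}^{\pi/\omega}|e^{\mathrm i\tau a^LD}-1|^2\prod_{s=1}^L|\chi_s(\tau)|^2\,d\tau . \tag{4.3}
$$
The function $\chi_s$ has period $2\pi/h_s$. Put $v_s(\tau)=\min\{1,\ 1/\operatorname{dist}(\tau,(2\pi/h_s)\mathbb Z)\}$. By Lemma 6.2(ii), $|\chi_s|\le K2^\nu(v_s+2^{-j(1/2-\delta)})$. Hence
$$
\prod_s|\chi_s|^2\le K4^{\nu L}\Big(\sum_sv_s^2+2^{-jL(1-2\delta)}\Big).
$$
Since $1/\omega\le Kq^{A(j+w)}$, the last term contributes at most $K4^{\nu L}q^{Aw}\vartheta^j$ to (4.3). The function $v_s^2(\tau)|e^{\mathrm i\tau a^LD}-1|^2$ has period $2\pi/h_s$, and its integral over one period is at most
$$
\int_{\mathbb R}\tau^{-2}|e^{\mathrm i\tau a^LD}-1|^2d\tau=2\pi a^L|D|.
$$
The range of integration in (4.3) consists of $h_s/\omega$ periods. This proves (4.2). $\square$

*Proof of Theorem 2.2.* (i) Let $n$ be large, $k_1=k+\lfloor n/2\rfloor$ and $k_2=k+n-L$. Take two versions of the process which evolve independently until they reach $\lambda_k$ and $\lambda_k'$. For $k\le t<k_1$ they use the same $Y_t$. By Lemma 6.1(iii) and (iv),
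$$E|\lambda_{k_1}-\lambda_{k_1}'|\le K\rho^{n/2}.$$
For $k_1\le t<k_2$ we couple the counts maximally. Let $G$ be the event that all these counts agree and that $J_{k_1}\vee J_{k_1}'\le(1+\kappa)k_1+\kappa n/4$. Each agreement multiplies the difference of the states by $a$. Lemmas 6.1(i) and 4.1 therefore give
$$P(G^c)\le K\rho^{n/2}+Ke^{-n/K}.$$

On $G$ we have $D:=\lambda_{k_2}-\lambda'_{k_2}=a^{k_2-k_1}(\lambda_{k_1}-\lambda'_{k_1})$. By (4.1), $D\in q^{-J}\mathbb Z$ for an integer
$$
J\le(1+\kappa)k_1+\kappa n/4+k_2-k_1\le(1+\kappa)k_2-\kappa n/4+\kappa L .
$$
Let $0<\eta<\min\{\kappa/(4A),\mu/4\}$, and put $\nu=\lceil\eta n\rceil$, $w=2\nu$ and $j=\lfloor\mu k_2\rfloor-\nu$. For large $n$, uniformly in $k$, we have $J+L\le Aj$ and $j\ge\mu n/2\ge j_0\vee\nu$. So Lemma 4.2 applies on $G$. We bound the expectation of its first term by Lemma 4.1 and obtain
$$
\begin{aligned}
\beta^\sigma(k,n)&\le P(G^c)+E\big[\mathbb 1_G\,d_{TV}(\Pi_{k_2,\lambda_{k_2}},\Pi_{k_2,\lambda'_{k_2}})\big]\\
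&\le P(G^c)+Ke^{-\eta n/K}+Ke^{K\eta n}\big(\rho^{n/2}+\vartheta^{\mu n/2}\big)^{1/2}.
\end{aligned}
$$
Here $K$ does not depend on $k$, $n$ or $\eta$. For small $\eta$ the right-hand side decays exponentially, and (i) follows from (2.1).

(ii) For each fixed $k$ we have $\beta^\sigma(k,L)<1$, because $\lambda_k$ is discrete. It remains to find a bound which is uniform for large $k$. By Lemma 4.1 there is $v>0$ such that
$$H_k=\{|\lambda_k-rk|\le v,\ J_k\le(1+\kappa)k+v\}$$
has probability at least $1/2$ for all $k$. Take two independent versions, and put $j=\lceil\mu k+(v+L)/A\rceil$ and $w=0$. On $H_k\cap H_k'$ we have $D:=\lambda_k-\lambda_k'\in q^L\omega_j\mathbb Z$.

Suppose that $|\lambda_k-rk|\le v$, that $k\le s<k+L$, and that $X_k,\dots,X_{s-1}\in B_j$. Then $|\lambda_s-j\ln2|\le K$. Since $p>0$, the probability
$$P_{\lambda_s}(B_j)\ge2^je^{-\lambda_s}p(2^{j+1}e^{-\lambda_s})$$
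is bounded away from zero. On $H_k$, the first term in Lemma 4.2 is thus at most $1-\pi_0$, with $\pi_0>0$ independent of $k$. Choose a large $\nu$ and then a small $d>0$. For large $k$, the whole bound is then at most $1-\pi_0/2$ on the event $H_k\cap H_k'\cap\{|D|\le d\}$.

Divide $[rk-v,rk+v]$ into $\lceil2v/d\rceil$ intervals of equal length. By the Cauchy–Schwarz inequality, the last event has probability at least $1/(4\lceil2v/d\rceil)$. Hence, for large $k$,
$$
\beta^\sigma(k,L)\le E\,d_{TV}(\Pi_{k,\lambda_k},\Pi_{k,\lambda_k'})\le1-\frac{\pi_0}{8\lceil2v/d\rceil}.\qquad\square
$$

## 5. Proof of Theorem 2.3

The first obstruction in Remark 1 comes from test functions of very high frequency. The following lemma provides increasing maps whose average damps all such functions.

**Lemma 5.1.** *For every $\eta\in(0,1/2)$ there are $\Lambda<\infty$ and real analytic maps $g_1,\dots,g_m:\mathbb R\to\mathbb R$ with $|g_l(y)-y|\le\eta$ and $|g_l'(y)-1|\le\eta$ such that*
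$$
\Big\|\frac1m\sum_{l=1}^m\phi\circ g_l\Big\|_2\le\eta\|\phi\|_2
$$
*for all $\phi\in L^2(\mathbb R)$ whose Fourier transform vanishes on $[-\Lambda,\Lambda]$.*

*Proof.* Identify the projective line with $\mathbb T=\mathbb R/\mathbb Z$ by means of the angle. The group $SL_2(\mathbb R)$ acts on $\mathbb T$ by analytic diffeomorphisms, and $V_g\phi=\sqrt{g'}\,\phi\circ g$ is unitary on $L^2(\mathbb T)$. We use Corollary C of Boutonnet, Ioana and Salehi Golsefidy (2017), applied to the dense subgroup $SL_2(\mathbb Q)$ and the whole projective line. It gives the following statement.

> Every neighbourhood of the identity contains a finite set $\mathcal T$ such that $(2|\mathcal T|)^{-1}\sum_{g\in\mathcal T}(V_g+V_{g^{-1}})$ has norm at most $1/2$ on the orthogonal complement of some finite-dimensional subspace of $L^2(\mathbb T)$.

Put $\eta_0=\eta/10$ and choose $k$ with $2^{-k}\le\eta_0$. The $k$-th power of this operator is an average $m^{-1}\sum_lV_{g_l}$, with repetitions allowed. It differs from an operator of finite rank by at most $\eta_0$ in norm. If the neighbourhood is small enough, the $g_l$ lift to maps of $\mathbb R$ with
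$$g_l(y+1)=g_l(y)+1,\qquad|g_l(y)-y|\le\eta_0,\qquad|g_l'(y)-1|\le\eta_0 .$$
Let $S\phi=m^{-1}\sum_l\phi\circ g_l$. Dropping the factors $\sqrt{g_l'}$ changes the operator by at most $\eta_0$ in norm. At the cost of another $\eta_0$, we may approximate the functionals which define the finite-rank part. This gives smooth functions $e_1,\dots,e_d$ on $\mathbb T$, vanishing near $0$ and $1/2$, with
$$
\|S\phi\|_{L^2(\mathbb T)}\le3\eta_0\|\phi\|_{L^2(\mathbb T)}+\sum_{i=1}^d\Big|\int_{\mathbb T}\phi\,e_i\Big|. \tag{5.1}
$$

Now let $\phi\in L^2(\mathbb R)$ be as in the statement, and put $\phi_n=\phi\,\mathbb 1_{[n/2,(n+1)/2)}$ for $n\in\mathbb Z$. Then $S\phi_n$ vanishes outside $[n/2-1/4,\,n/2+3/4)$. These intervals have length one and cover each point twice. Applying (5.1) to the periodization of each $\phi_n$, we get
$$
\|S\phi\|_2^2\le2\sum_n\|S\phi_n\|_2^2\le36\eta_0^2\|\phi\|_2^2+4d\sum_{i,n}\Big|\int_{n/2}^{(n+1)/2}\phi\,e_i\Big|^2 .
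$$
By Plancherel's theorem, $\phi=\Phi'$ with $\|\Phi\|_2\le\|\phi\|_2/\Lambda$. Integration by parts produces no boundary terms and bounds the last sum by $\sum_i\|e_i'\|_\infty^2\|\phi\|_2^2/\Lambda^2$. It remains to take $\Lambda$ large. $\square$

Let $\eta\le\varepsilon/16$; its value will be fixed below. Take $g_1,\dots,g_m$ from Lemma 5.1. Take $\psi$ and $\iota$ from Lemma 6.2, with this $m$, with $q=A=2$ and with $\delta=1/4$. Define
$$
F(\lambda,x)=a\,2^{-j}g_{\iota(x)}(2^j\lambda)+\psi(x),\qquad x\in B_j. \tag{5.2}
$$
Since $2^{-j}\le2/(x+1)$, this is an $\varepsilon$-perturbation, and $\partial_\lambda F\ge a/2$. For bounded Borel functions $\phi$, put
$$
Q\phi(\lambda)=\sum_xP_\lambda(x)\,\phi(F(\lambda,x)),\qquad\|\phi\|_*=\sup_z\|\phi\|_{L^2[z,z+1]} .
$$
Below, $K_a$ denotes constants which depend only on $a$, and in particular not on $\eta$.

**Lemma 5.2.** *There are $z_0\in\mathbb R$ and a Lipschitz probability density $\varrho$ with support in $[-1/2,1/2]$ such that, for all bounded Borel functions $\phi$,*
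$$
\|Q(\phi-\varrho*\phi)\|_*\le K_a\|\phi\|_*,\qquad\big\|\mathbb 1_{[z_0,\infty)}\,Q(\phi-\varrho*\phi)\big\|_*\le K_a\,\eta\,\|\phi\|_* .
$$

*Proof.* Choose $\nu$ with $2^{-\nu}\le\eta^2$. Let $\varrho$ be the triangular density on $[-h,h]$, where $h\le1/2$ is chosen below. Put $\tilde\phi=\phi-\varrho*\phi$. Then $\|\tilde\phi\|_*\le2\|\phi\|_*$, and the Fourier multiplier of $\phi\mapsto\tilde\phi$ is bounded by $\min\{2,h|\tau|\}$.

*Step 1: a single cell.* For a $\nu$-cell $I\subset B_j$, let
$$Q_I\phi(\lambda)=|I|^{-1}\sum_{x\in I}\phi(F(\lambda,x)).$$
Let $j\ge j_0\vee\nu$ and $N=2^j$, so that $|I|=2^{-\nu}N$. Suppose first that $\phi\in L^2(\mathbb R)$. Then
$$
Q_I\tilde\phi(\lambda)=\frac1m\sum_lH_l\big(aN^{-1}g_l(N\lambda)\big),\qquad H_l=\frac m{|I|}\sum_{x\in I:\ \iota(x)=l}\tilde\phi(\cdot+\psi(x)).
$$
Split $H=m^{-1}\sum_lH_l$ into the part $H^{\rm lo}$ with frequencies $|\tau|\le\Lambda N/a$ and the remainder $H^{\rm hi}$. For large $j$ we have $\Lambda N/a\le\pi N^2=\pi/\omega_j$. Plancherel's theorem and Lemma 6.2(ii) and (iii) then give
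$$
\|H^{\rm lo}\|_2\le K2^\nu(h+N^{-1/4})\|\phi\|_2,\qquad\|H_l-H\|_2\le Km2^\nu N^{-1/4}\|\phi\|_2 .
$$
Choose $h$ and then $j_1$ so that both bounds are at most $\eta\|\phi\|_2$ for $j\ge j_1$. Composition with $\lambda\mapsto aN^{-1}g_l(N\lambda)$ has norm at most $(2/a)^{1/2}$ on $L^2(\mathbb R)$. Lemma 5.1 applies to $y\mapsto H^{\rm hi}(ay/N)$, so $H^{\rm hi}$ contributes at most $\eta a^{-1/2}\|H^{\rm hi}\|_2\le2\eta a^{-1/2}\|\phi\|_2$. Altogether, $\|Q_I\tilde\phi\|_2\le K_a\eta\|\phi\|_2$.

The set $F([z,z+1]\times I)$ has diameter less than one. On $[z,z+1]$, the function $Q_I\tilde\phi$ therefore depends only on the restriction of $\phi$ to an interval of length two. For all bounded Borel $\phi$ we conclude that
$$
\|Q_I\tilde\phi\|_*\le K_a\eta\|\phi\|_*,\qquad j\ge j_1. \tag{5.3}
$$

*Step 2: summation over cells.* A change of variables gives $\|\tilde\phi(F(\cdot,x))\|_*\le K_a\|\phi\|_*$ for every $x$. By Lemma 6.1(i), $P_\lambda\le eP_{z+1}$ and $\bar P_\lambda\le e\bar P_{z+1}$ for $\lambda\in[z,z+1]$. The first claim follows from Minkowski's inequality.

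Let $\bar Q\phi(\lambda)=\sum_IP_\lambda(I)\,Q_I\phi(\lambda)$. By Lemma 6.1(ii) and the Cauchy–Schwarz inequality,
$$
|(Q-\bar Q)\tilde\phi(\lambda)|^2\le2^{-\nu}\sum_x\big(P_\lambda(x)+\bar P_\lambda(x)\big)\,|\tilde\phi(F(\lambda,x))|^2 .
$$
Integration over $[z,z+1]$ gives $\|(Q-\bar Q)\tilde\phi\|_*\le K_a\eta\|\phi\|_*$. Finally, (5.3) yields
$$
\|\bar Q\tilde\phi\|_{L^2[z,z+1]}\le e\sum_IP_{z+1}(I)\,\|Q_I\tilde\phi\|_*\le K_a\big(\eta+P_{z+1}\{x:j(x)<j_1\}\big)\|\phi\|_* .
$$
The last probability is at most $\eta$ for all $z\ge z_0$, if $z_0$ is large enough. $\square$

*Proof of Theorem 2.3.* Fix $\eta$ so that $K_a\eta\le\rho/2$ in Lemma 5.2, and put $c_0=(1-a)z_0+1$.

Consider case (I). Since $\lambda_{t+1}\ge a\lambda_t-1+C_t$ and $\lambda_0$ is bounded, there is a non-random $t_0$ with $\lambda_t\ge z_0$ for all $t\ge t_0$. Fix $t$ and a bounded Borel function $\phi$. Put $\phi_t=\phi$ and, for $s<t$,
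$$
\phi_s=\mathbb 1_{E_s}\;Q\big[(\phi_{s+1}-\varrho*\phi_{s+1})(\cdot+C_s)\big],
$$
where $E_s=[z_0,\infty)$ for $s\ge t_0$ and $E_s=\mathbb R$ otherwise. Translations commute with convolution and preserve $\|\cdot\|_*$. Lemma 5.2 therefore gives
$$\|\phi_s\|_*\le K(\rho/2)^{t-s}\|\phi\|_*,$$
where $K$ accounts for the first $t_0$ steps. Since $\lambda_s\in E_s$, backward induction on $k$ shows that, almost surely,
$$
E(\phi(\lambda_t)\mid\lambda_k)=\phi_k(\lambda_k)+\Phi_k(\lambda_k),\qquad\Phi_k(y)=\sum_{s=k+1}^tE\big((\varrho*\phi_s)(\lambda_s)\mid\lambda_k=y\big). \tag{5.4}
$$
Both the supremum norm and the Lipschitz constant of $\varrho*\phi_s$ are at most $K\|\phi_s\|_*$. With Lemma 6.1(iii) we obtain $\|\Phi_k\|_\infty\le K\|\phi\|_*$ and
$$
\operatorname{Lip}(\Phi_k)\le K\sum_{s=k+1}^t\rho^{s-k}(\rho/2)^{t-s}\|\phi\|_*\le K\rho^{t-k}\|\phi\|_* .
$$

First apply (5.4) to $|\phi|$, with $k=0$. The assumption on $\lambda_0$ gives
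$$
\sup_tE|\phi(\lambda_t)|\le K\|\phi\|_*\qquad\text{for all bounded Borel functions }\phi. \tag{5.5}
$$
Next let $|\phi|\le1$ and $t=k+n$. By (5.4), (5.5) and Lemma 6.1(iv),
$$
E\big|E(\phi(\lambda_{k+n})\mid\lambda_k)-\Phi_k(\ell_k)\big|\le K\|\phi_k\|_*+\operatorname{Lip}(\Phi_k)\,E|\lambda_k-\ell_k|\le K\rho^n .
$$
The Markov property gives $\alpha^\sigma(n)\le K\rho^n$, and (2.1) extends this to the pair. By (5.5), the law of $\lambda_{k+n}$ has no atoms. Its conditional law given $\lambda_k$ is carried by a countable set. Hence $\beta^\sigma(k,n)=1$.

In case (II), Lemma 6.1(iii) shows that the transition kernel contracts the Wasserstein distance of order one. So there is a unique invariant law with finite mean, and it is the limit of the laws of $\lambda_t$ from case (I). It is carried by $[z_0,\infty)$. It satisfies the bound in (5.5) for continuous $\phi$ with compact support, and by approximation for all bounded Borel $\phi$. The argument above now applies with $t_0=0$. $\square$

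## 6. Two auxiliary results

Parts (iii) and (iv) of the next lemma, and the total variation bound in (i), are essentially contained in Leucht and Neumann (2023). We include the short proofs.

**Lemma 6.1.** *Assume (A1), and for (iii) and (iv) also (A2).*

*(i) We have $P_\lambda(x)\le1/(x+1)$. If $\lambda\le\lambda'$, then $P_\lambda(x)\le e^{\lambda'-\lambda}P_{\lambda'}(x)$ and $d_{TV}(P_\lambda,P_{\lambda'})\le\lambda'-\lambda$.*

*(ii) The average over $\nu$-cells satisfies $\sum_x|P_\lambda(x)-\bar P_\lambda(x)|\le2^{-\nu}$.*

*(iii) Two versions which use the same $Y_t$ satisfy $E(|\lambda_{t+1}-\lambda'_{t+1}|\mid\lambda_t,\lambda_t')\le(a+b)|\lambda_t-\lambda_t'|$.*

*(iv) We have $\sup_tE|\lambda_t-\ell_t|<\infty$.*

*Proof.* (i) The quantity $e^\lambda P_\lambda(x)=\int_x^{x+1}p(ye^{-\lambda})\,dy$ is non-increasing in $x$ and non-decreasing in $\lambda$. This gives the first two bounds. It also gives $P_\lambda\wedge P_{\lambda'}\ge e^{\lambda-\lambda'}P_\lambda$, which implies the third.

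(ii) If a cell $I$ is not a singleton, then $|I|\le2^{-\nu}(x+1)$ for all $x\in I$. Its contribution to the sum is at most $|I|$ times the oscillation of $P_\lambda$ on $I$. The sum is therefore at most
$$2^{-\nu}\sum_x(x+1)\big(P_\lambda(x)-P_\lambda(x+1)\big)\le2^{-\nu}.$$

(iii) Monotonicity of $p$ gives $s^{-1}\sum_{k\ge1}p(k/s)\le1$. For $\sigma<\sigma'$ it follows that
$$
E\big|u(\lfloor\sigma'Y\rfloor)-u(\lfloor\sigma Y\rfloor)\big|=\sum_{k\ge1}\ln\Big(1+\frac1k\Big)\int_\sigma^{\sigma'}\frac k{s^2}\,p\Big(\frac ks\Big)ds\le\ln\sigma'-\ln\sigma .
$$
Now use (A2).

(iv) For independent versions, (A2) and (1.2) give
$$E|\lambda_{t+1}-\lambda'_{t+1}|\le(a+b)E|\lambda_t-\lambda'_t|+\ln2+2E|\xi_0|.$$
These expectations are thus bounded, and Jensen's inequality completes the proof. $\square$

**Lemma 6.2.** *Let $b,\varepsilon>0$, $0<\delta\le1/4$ and $m\in\mathbb N$. Let $q\ge2$ be an integer, let $q^A\ge2^{3/2}$, and put $\omega_j=q^{-\lceil Aj\rceil}$. There are constants $j_0$ and $K$ and maps $\psi:\mathbb N_0\to\mathbb R$ and $\iota:\mathbb N_0\to\{1,\dots,m\}$ such that*

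*(i) $|\psi(x)-bu(x)|\le\varepsilon/(8(x+1))$ and $\psi(x)\in\omega_{j(x)\vee j_0}\mathbb Z$ for all $x$.*

*Moreover, for all $j\ge j_0$ and all intervals $I\subset B_j$, with $N=2^j$,*

*(ii) $\big|\sum_{x\in I}e^{\mathrm i\tau\psi(x)}\big|\le K(N/|\tau|+N^{1/2+\delta})$ for $0<|\tau|\le\pi/\omega_j$;*

*(iii) $\big|\sum_{x\in I}(\mathbb 1\{\iota(x)=l\}-1/m)\,e^{\mathrm i\tau\psi(x)}\big|\le KN^{1/2+\delta}$ for all $l\le m$ and all real $\tau$.*

*Proof.* We use a random construction in the manner of Salem and Zygmund (1954). For $x\in B_j$ with $j\ge j_0$, put
$$
\psi(x)=\omega_j\lfloor bu(x)/\omega_j\rfloor+\omega_jW_x .
$$
Here $W_x$ is uniform on $\{0,\dots,\lceil N^{-1-\delta}/\omega_j\rceil-1\}$, the label $\iota(x)$ is uniform on $\{1,\dots,m\}$, and all these variables are independent. For the remaining $x$, let $\psi(x)$ be $bu(x)$ rounded down to $\omega_{j_0}\mathbb Z$, and let $\iota(x)=1$. Since $\omega_j\le N^{-3/2}$, we have $|\psi(x)-bu(x)|\le2^{-(1+\delta)(j(x)\vee j_0)}$. So (i) holds if $j_0$ is large.

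Center the sums in (ii) and (iii) at their expectations. As functions of $\tau$, they have period $2\pi/\omega_j$ and derivatives bounded by $KN^2$. It suffices to control them on a grid of mesh $N^{-2}$ within one period. The number of grid points, intervals $I$ and labels $l$ is polynomial in $N$. By Hoeffding's inequality, each centered sum exceeds $N^{1/2+\delta}$ in modulus with probability at most $4\exp(-N^{2\delta}/K)$. If $j_0$ is large, the total of these probabilities over all $j\ge j_0$ is less than one. We may therefore fix an outcome for which all centered sums are at most $KN^{1/2+\delta}$, for all $\tau$. This proves (iii), where the expectation is zero.

It remains to bound the expectation in (ii). For an interval $J\subset[N,2N)$ and real $v\ne0$, we have the classical estimate
$$
\Big|\sum_{n\in J}n^{\mathrm iv}\Big|\le K\big(N/|v|+|v|^{1/2}\big).
$$
For $|v|\le N$ it follows from the Kusmin–Landau inequality, and for $|v|>N$ from van der Corput's second derivative test; see Graham and Kolesnik (1991, Theorems 2.1 and 2.2). For $|\tau|\le\pi/\omega_j$, summing a geometric series gives $|Ee^{\mathrm i\tau\omega_jW_x}|\le\min\{1,\pi N^{1+\delta}/|\tau|\}$. This factor is the same for all $x\in B_j$. The expectation in (ii) is therefore at most
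$$
K\min\Big\{1,\frac{N^{1+\delta}}{|\tau|}\Big\}\Big(\frac N{|\tau|}+|\tau|^{1/2}+N|\tau|\omega_j\Big)\le K\Big(\frac N{|\tau|}+N^{(1+\delta)/2}+N^{2+\delta}\omega_j\Big)
$$
in modulus. Since $\omega_j\le N^{-3/2}$, (ii) follows. $\square$
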